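\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\aL}{\mathcal{L}_{\mathrm{adv}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bth}{\overline{\theta}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\title{\bf Gradient Descent based Adversarial Training Maximizes the Robust Margin at Rate $1/T^2$ under Every $\ell_q$-Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

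\begin{document}
\maketitle

\begin{abstract}
On linearly separable data, gradient descent based adversarial training (GDAT) selects a robust maximum margin classifier. Li, Fang, Xu and Zhao bounded its directional error after $T$ steps by $\tilde{\cO}(1/\sqrt T)$ for $\ell_2$-norm perturbations, assuming that the support vectors span the space, and by $\cO(1/\log T)$ for $\ell_q$-norm perturbations with $1<q<\infty$. Later work obtained $\cO(1/T)$ for $1<q\le2$ with normalized stepsizes. We prove that, with linearly decaying normalized stepsizes, both the directional error and the robust margin gap of the last iterate are $\cO(1/T^2)$. This holds for every $q\in[1,\infty]$, every separable dataset and every perturbation level below the margin, with an instance-dependent constant. For $q\in\{1,\infty\}$ the rate is optimal: on a dataset of three points, no sequence of positive stepsizes does better. With a constant stepsize and a perturbation level close to the margin, we prove convergence to a maximum $\ell_q$-norm margin classifier at rate $\tilde{\cO}(1/T)$, again for all $q$ and all separable data, together with a lower bound that matches up to logarithms.
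\end{abstract}

\section{Introduction}

Adversarial training \cite{madry} fits a model to worst-case perturbations of its training samples. When many models fit the perturbed samples, the objective does not determine the outcome, and the robustness of the trained model depends on the implicit bias of the optimizer. Linear classification of separable data is the basic setting in which this bias can be identified and its speed measured.

Li, Fang, Xu and Zhao \cite{li} identified the bias of gradient descent based adversarial training (GDAT) in this setting. Under $\ell_q$-norm perturbations, the normalized iterate $\bth^T$ tends to the direction $u$ with the largest Euclidean margin on the perturbed data. They measure the \emph{directional error} by $1-\ip{\bth^T}{u}$. Their main theorem bounds it by $\tilde{\cO}(1/\sqrt T)$ when $q=2$, the support vectors span the space, and the perturbation level is tuned to $T$. For other norms their rate is logarithmic. Wang et al.\ \cite{wang} reached $\cO(1/T)$ for $1<q\le 2$ by normalizing the stepsizes. With Nesterov acceleration they reached $\cO(1/T^2)$ for $1<q\le2$ and $\cO(1/T)$ for $2<q<\infty$. For $\ell_\infty$-norm perturbations, the most common in practice, the rates we know of are still logarithmic \cite{feng}. The difficulty is that for $q>2$ and for $q=1$ the adversarial risk may be nonsmooth along the limiting direction itself. This leads to the question
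\begin{center}
\textit{\textbf{How fast can GDAT reach its implicit bias\\ for an arbitrary $\ell_q$-norm and an arbitrary separable dataset?}}
\end{center}

\noindent{\bf Main Contributions.} The upper bounds below hold for all $q\in[1,\infty]$ and need no assumption on the support vectors.
\begin{itemize}
\item With stepsizes $\eta^t=(T-t)/\aL(\theta^t)$ and any fixed perturbation level below the margin, the directional error and the robust margin gap are $\cO(1/T^2)$ (Theorem~\ref{thm:main}). No momentum, averaging, smoothing or knowledge of the margin is used.
\item For $q\in\{1,\infty\}$ there is a fixed dataset on which every sequence of positive stepsizes has error $\Omega(1/T^2)$ at every $T$ (Theorem~\ref{thm:lower}). So $1/T^2$ is the optimal rate of GDAT for these two norms.
\item In the regime of \cite{li}, with a constant stepsize and a tuned perturbation level, GDAT approaches a maximum $\ell_q$-norm margin classifier at rate $\tilde{\cO}(1/T)$ (Theorem~\ref{thm:const}). In that regime this is tight up to logarithms for every $q$ (Proposition~\ref{prop:constlower}).
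\end{itemize}
As in the main theorem of \cite{li}, the constants depend on the geometry of the dataset.

\medskip\noindent{\bf Paper Organization.} Section~\ref{sec:back} defines the algorithm and reviews earlier work. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their limits. All proofs are in the appendices.

\medskip\noindent{\bf Notations.} We write $\norm{\cdot}$ for the Euclidean or spectral norm, $\dist$ for Euclidean distance, $\bth=\theta/\norm\theta$, and $e_1,\dots,e_d$ for the standard basis. Throughout, $1/p+1/q=1$. For an index set $I$, the vector $v_I$ is $v$ with its coordinates outside $I$ set to zero. The symbol $\tilde\cO$ hides powers of $\log T$.

\section{Background}\label{sec:back}

Let $\mathcal S=\{(x_i,y_i)\}_{i=1}^n\subset\R^d\times\{\pm1\}$, with $d\ge2$ and $\norm{x_i}\le1$, and put $z_i=y_ix_i$. We assume separability, that is, the $\ell_q$-norm margin
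\[
\gamma_q=\max_{\norm\theta_p\le1}\min_i\ip{z_i}{\theta}
\]
is positive. For a perturbation level $0<c<\gamma_q$, the adversarial risk is
\[
\aL(\theta)=\frac1n\sum_{i=1}^n\max_{\norm{\delta_i}_q\le c}e^{-y_i\ip{x_i+\delta_i}{\theta}}
=\frac1n\sum_{i=1}^n e^{-\ip{z_i}{\theta}+c\norm\theta_p}.
\]
The clean risk $\mathcal L$ is the same expression with $c=0$.

GDAT \cite[Algorithm 1]{li} starts at $\theta^0=0$. At step $t$ it picks a maximizer $s^t$ of $\ip{s}{\theta^t}$ over $\norm s_q\le1$, with $s^0=0$. It replaces each $x_i$ by $x_i-cy_is^t$ and takes a gradient step of size $\eta^t>0$ on the perturbed samples. Equivalently,
\begin{equation}\label{eq:gdat}
\theta^{t+1}=\theta^t+\beta_tg^t,\qquad \beta_t=\eta^t\aL(\theta^t),\qquad g^t=\bar z^t-cs^t,
\end{equation}
where $\bar z^t=\sum_i\pi_i^tz_i$ and $\pi^t$ is the probability vector with $\pi^t_i\propto e^{-\ip{z_i}{\theta^t}}$. We call $\beta_t$ the \emph{effective stepsize}. Our upper bounds allow ties in the choice of $s^t$ to be broken arbitrarily.

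For clean training, Soudry et al.\ \cite{soudry} proved convergence to the maximum margin direction at a logarithmic rate. Normalized stepsizes \cite{nacson,jt} and momentum \cite{jst} give polynomial rates. Rescaling the iterates gives an exponential rate on nondegenerate data \cite{prgd}. For adversarial training with $q=2$ and the logistic loss, Charles et al.\ \cite{charles} showed that margin $c$ is reached in a number of steps polynomial in $n$ and $1/(\gamma_2-c)$. Feng and Paudice \cite{feng} studied the logistic loss with $q=\infty$, a fixed $c$ and any constant stepsize. They proved the tight rate $\log\log T/\log T$ for $\norm{\bth^T-u}$, and noted that their analysis extends to other $q$. Table~\ref{tab} compares the bounds.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Method & Norms & Directional error & Reference\\
\midrule
GDAT, constant stepsize, fixed $c$ & $1<q<\infty$ & $\cO(1/\log T)$ & \cite{li}\\
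\quad same, logistic loss & $q=\infty$ & $\cO((\log\log T/\log T)^2)$ & \cite{feng}\\
GDAT, constant stepsize, tuned $c$ & $q=2$, spanning data & $\tilde\cO(1/\sqrt T)$ & \cite{li}\\
GDAT, normalized stepsizes & $1<q\le2$ & $\cO(1/T)$ & \cite{wang}\\
Accelerated adversarial training & $1<q\le2$ & $\cO(1/T^2)$ & \cite{wang}\\
Accelerated adversarial training & $2<q<\infty$ & $\cO(1/T)$ & \cite{wang}\\
\midrule
GDAT, constant stepsize, tuned $c$ & $1\le q\le\infty$ & $\tilde\cO(1/T)$ & Theorem~\ref{thm:const}\\
GDAT, normalized stepsizes & $1\le q\le\infty$ & $\cO(1/T^2)$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{Dependence of $1-\ip{\bth^T}{u}$ on $T$. The rates of \cite{wang} and of Theorem~\ref{thm:main} also hold for the robust margin gap.}\label{tab}
\end{table}

Our analysis draws on several older ideas. The central estimate is an analogue for GDAT of the perceptron cycling theorem \cite{block,amaldi}, which bounds perceptron iterates whose updates come from a finite set. We prove it with a convex function built from a lattice of subspaces, a construction due to Graf in $N$-body scattering theory \cite{graf,derez}. After rescaling, \eqref{eq:gdat} resembles the Frank--Wolfe method with open-loop steps, for which $\cO(1/T^2)$ rates on polytopes are known under nondegeneracy assumptions \cite{bach,wirth}. Linear decay of the stepsize is known to help the last iterate of the subgradient method \cite{zamani,defazio}. Other borrowed arguments are credited where they are used.

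\section{Theoretical Results}\label{sec:theory}

We begin with the two limiting classifiers. Let $K_c=\conv\{z_i\}+\{\delta:\norm\delta_q\le c\}$, and define the robust margin function
\[
m_c(\theta)=\min_i\ip{z_i}{\theta}-c\norm\theta_p=\min_{g\in K_c}\ip g\theta .
\]
For $c\le\gamma_q$, every point of $K_c$ has norm at most $G=1+\gamma_q\sqrt d$.

\begin{definition}
For $0<c<\gamma_q$, let $\gamma_{2,q}=\max_{\norm\theta\le1}m_c(\theta)>0$, and let $u_{2,q}$ be the maximizer. This is the maximum mixed-norm margin classifier of \cite{li}. Let $\overline u_q$ be the Euclidean unit vector in the direction of the shortest element of
\[
U=\{\theta:\ \norm\theta_p\le1,\ \min_i\ip{z_i}{\theta}\ge\gamma_q\},
\]
the set of maximum $\ell_q$-norm margin classifiers. For $1<q<\infty$, the set $U$ is a single point by strict convexity.
\end{definition}

By the minimax theorem, $\gamma_{2,q}u_{2,q}$ is the shortest vector of $K_c$. In particular,
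\begin{equation}\label{eq:gapdir}
\gamma_{2,q}\big(1-\ip{\bth}{u_{2,q}}\big)\le\gamma_{2,q}-m_c(\bth).
\end{equation}
We call the right side the \emph{robust margin gap}. Given a target unit vector $u$, put $\theta_\perp=\theta-\ip\theta uu$. If $\ip\theta u>0$, then
\begin{equation}\label{eq:angle}
\frac{\norm{\theta_\perp}^2}{2\norm\theta^2}\le1-\ip{\bth}{u}\le\frac{\norm{\theta_\perp}^2}{2\ip\theta u^2}.
\end{equation}
We summarize the effective stepsizes by
\[
S_T=\sum_{t<T}\beta_t,\qquad B_T=\max_{t<T}\beta_t,\qquad R_T=1+GB_T+\log(1+nS_T).
\]
The usual perceptron argument gives the following baseline.

\begin{lemma}\label{lem:basic}
Let $u=u_{2,q}$. For all positive stepsizes and all $T\ge1$,
\[
\ip{\theta^T}{u}\ge\gamma_{2,q}S_T,\qquad \norm{\theta^T_\perp}^2\le S_T(2\log n+G^2B_T).
\]
\end{lemma}

The second bound allows the errors of the individual steps to accumulate. Our key estimate shows that they do not: up to a logarithm, the deviation from the limiting ray is at most a constant times the largest single step.

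\begin{theorem}[Deviation Bound]\label{thm:dev}
Let $q\in[1,\infty]$, $0<c<\gamma_q$ and $u=u_{2,q}$. There is $C=C(\mathcal S,q,c)$ such that, for all positive stepsizes and all $T\ge1$,
\[
\norm{\theta^T_\perp}\le CR_T .
\]
For $q\in\{1,\infty\}$, the constant does not depend on $c$.
\end{theorem}

\subsection{GDAT with Normalized Stepsizes}\label{sec:norm}

\noindent{\bf Parameter and Margin Convergence.} Theorem~\ref{thm:dev} places no upper limit on the stepsizes. Effective stepsizes of order $T$ give a deviation of order $T$ and a norm of order $T^2$. The directional error is then $\cO(1/T^2)$. Since $m_c$ is only Lipschitz, this alone gives a margin gap of $\cO(1/T)$. Letting the steps decay removes the part of the deviation that costs margin.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\mathcal S$ be any separable dataset, $q\in[1,\infty]$ and $0<c<\gamma_q$. There is $C=C(\mathcal S,q,c)$ such that the following hold for every $T\ge1$.
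\begin{enumerate}
\item[(a)] GDAT with $\eta^t=(T-t)/\aL(\theta^t)$ satisfies
\[
1-\ip{\bth^T}{u_{2,q}}\le\frac C{T^2}\qquad\text{and}\qquad \gamma_{2,q}-m_c(\bth^T)\le\frac C{T^2}.
\]
\item[(b)] The first bound also holds for $\eta^t=(t+1)/\aL(\theta^t)$, which does not depend on $T$.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:basic} and \eqref{eq:angle}, both schedules also obey the explicit bound $(2\log n+G^2T)/(\gamma_{2,q}T)^2$ on the directional error. This is useful when $C$ is large compared with $T$.

\medskip\noindent{\bf Optimality.} The next theorem covers all positive stepsizes, including those chosen with full knowledge of the data and of $T$. In it we assume that, on a tie, $s^t$ is an extreme point or the center of the set of maximizers. For $q=\infty$ this includes $s^t=\sign(\theta^t)$ with any of the conventions $\sign(0)\in\{-1,0,1\}$.

\begin{theorem}[Lower Bound for All Stepsizes]\label{thm:lower}
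Let $q\in\{1,\infty\}$ and $0<c\le1/4$. There is a dataset of three points in the unit ball of $\R^3$, with $c<\gamma_q$, such that for all positive stepsizes and all $T\ge1$,
\[
1-\ip{\bth^T}{u_{2,q}}\ge\frac1{2(96T)^2}.
\]
By \eqref{eq:gapdir}, the robust margin gap is $\Omega(1/T^2)$ as well.
\end{theorem}

The dataset in Theorem~\ref{thm:lower} is degenerate, and some degeneracy is necessary. Let $F=\{g\in K_c:\ip g{u_{2,q}}=\gamma_{2,q}\}$ and
\[
\alpha=\min_{\xi\perp u_{2,q},\ \norm\xi=1}\ \max_{g\in F}\ip\xi g .
\]
For $q=2$ this is the quantity $\alpha(\mathcal S)$ whose positivity underlies the main theorem of \cite{li}. When it is positive, the classical geometric stepsizes for sharp problems \cite{goffin} apply. The conclusion is comparable to that of \cite{prgd} for clean training with rescaling.

\begin{proposition}\label{prop:exp}
Let $q\in[1,\infty]$, $0<c<\gamma_q$ and $\alpha>0$. Put $\rho=(1-\alpha^2/(4G^2))^{1/2}$. With effective stepsizes $\beta_t=\rho^{t-T}(1+\log n)/G^2$,
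\[
1-\ip{\bth^T}{u_{2,q}}\le\frac{2G^4}{\alpha^2\gamma_{2,q}^2}\,\rho^{2T}.
\]
\end{proposition}

\subsection{GDAT with a Constant Stepsize}\label{sec:const}

We now keep the stepsize constant and, following \cite{li}, let $c$ approach $\gamma_q$ as $T$ grows. Assume
\begin{equation}\label{eq:eta}
\eta^t=\eta\le\frac1{5G^2(2+\log T)}.
\end{equation}

\noindent{\bf Adversarial Risk.} Without smoothness the risk need not decrease. The logarithm in \eqref{eq:eta} keeps it bounded.

\begin{lemma}\label{lem:risk}
Under \eqref{eq:eta}, for every $0<c<\gamma_q$ and $t\le T$, we have $\aL(\theta^t)\le2$ and $\norm{\theta^t}^2\le2\eta t$.
\end{lemma}

\noindent{\bf Parameter Convergence.} The speed-up that \cite{li} found for $q=2$ occurs for every $\ell_q$-norm.

\begin{theorem}[Speed-up for Every Norm]\label{thm:const}
Let $\mathcal S$ be any separable dataset and $q\in[1,\infty]$. There is $C=C(\mathcal S,q)$ such that, if \eqref{eq:eta} holds, $\eta T\ge C$ and $c=\gamma_q-(\eta T)^{-1/2}$, then
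\[
1-\ip{\bth^T}{\overline u_q}\le\frac{C\log^2T}{\eta T}\qquad\text{and}\qquad \mathcal L(\theta^T)\le2\exp\big(-\sqrt{\eta T}/C\big).
\]
With equality in \eqref{eq:eta}, the directional error is $\cO(\log^3T/T)$.
\end{theorem}

For $q=2$ and spanning support vectors, a rate of $\tilde\cO(1/T)$ can also be extracted from the lemmas of \cite{li}, although their theorem states $\tilde\cO(1/\sqrt T)$. What Theorem~\ref{thm:const} adds is all other norms and all other datasets. No choice of $c<\gamma_q$ improves its exponent.

\begin{proposition}\label{prop:constlower}
Let $z_1=(1/10,0)$ and $z_2=(1/10,4/5)$. For every $q\in[1,\infty]$, every $0<c<\gamma_q$ and every $\eta,T$ satisfying \eqref{eq:eta},
\[
1-\ip{\bth^T}{\overline u_q}\ge\tfrac14\min\{1,1/(\eta T)\}.
\]
\end{proposition}

\section{Discussions}\label{sec:disc}

For $q\in\{1,\infty\}$, the best rate that stepsizes can give GDAT on all separable datasets is exactly $1/T^2$. For $1<q<\infty$ the same rate is attained, but we do not claim that it is optimal.

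Our constants depend on the angles between subspaces spanned by differences of samples and coordinate vectors, and the proof allows them to grow exponentially with $d$. The bounds of \cite{wang} do not involve such quantities. So for $1<q\le2$ their accelerated method keeps an advantage in uniformity, while Theorem~\ref{thm:main} shows that GDAT matches its dependence on $T$. It would be useful to determine the true size of our constants, and to know whether the deviation bound survives minibatch noise or an inexact inner maximization.

\appendix

\section{Proofs of Lemma~\ref{lem:basic} and Theorem~\ref{thm:dev}}\label{app:dev}

In the appendices, $C$ denotes a positive constant that may change from line to line and never depends on $t$, $T$ or the stepsizes. We use Hoffman's error bound \cite{hoffman} in the following form. \emph{If $h\ge0$ is a maximum of finitely many linear functions on $\R^d$, then $h\ge a\dist(\cdot,\{h=0\})$ for some $a\in(0,1]$.}

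Fix a reference level $c_0\in(0,\gamma_q]$. We take $c_0=c$ except in Lemma~\ref{lem:smooth} and its use in Appendix~\ref{app:const}. Let $(\gamma,u)$ be $(\gamma_{2,q},u_{2,q})$ at level $c_0$ if $c_0<\gamma_q$, and $(0,\overline u_q)$ if $c_0=\gamma_q$. In both cases $\gamma u\in K_{c_0}$ by the minimax theorem, and $m_{c_0}(u)=\gamma$. So we can write
\[
\gamma u=z^*-c_0s^*,\qquad z^*=\sum_j\pi_j^*z_j,\qquad\norm{s^*}_q\le1,
\]
with $\pi^*$ a probability vector. Taking the inner product with $u$ forces $\ip{z^*}u=\min_i\ip{z_i}u$ and $\ip{s^*}u=\norm u_p$. Hence the nonnegative functions
\[
h_0(\theta)=\max_i\ip{z^*-z_i}{\theta},\qquad h_1(\theta)=\norm\theta_p-\ip{s^*}{\theta}
\]
vanish at $u$. Let $\cC_0=\{h_0=0\}$. This polyhedral cone consists of the $\omega$ with $\ip{z_i-z_j}\omega\ge0$ for all $i$ and all $j$ with $\pi_j^*>0$.

Since $\ip{z_i}{\theta^t}=-\log\pi_i^t-\log\sum_je^{-\ip{z_j}{\theta^t}}$, and the entropy of $\pi^t$ is at most $\log n$, we have $\ip{\bar z^t}{\theta^t}\le\min_i\ip{z_i}{\theta^t}+\log n$. Consequently
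\begin{align}
\ip{g^t}{\theta^t}&\le m_c(\theta^t)+\log n,\label{eq:ent1}\\
\ip{\bar z^t-z^*}{\theta^t-\omega}&\le\log n-h_0(\theta^t)\qquad(\omega\in\cC_0).\label{eq:ent2}
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
As $g^t\in K_c$, we have $\ip{g^t}u\ge\gamma$. This proves the first claim and also gives
\begin{equation}\label{eq:G}
\norm{g^t-\gamma u}\le\norm{g^t}\le G .
\end{equation}
Put $v^t=\theta^t-\gamma S_tu$. By \eqref{eq:ent1} and $m_c(\theta)\le\gamma\ip u\theta$, we get $\ip{g^t-\gamma u}{v^t}\le\log n$. Therefore $\norm{v^{t+1}}^2\le\norm{v^t}^2+2\beta_t\log n+G^2\beta_t^2$. Sum over $t$ and use $\norm{\theta_\perp^T}\le\norm{v^T}$.
\end{proof}

To remove the term $G^2\beta_t^2$ from this recursion, we replace the squared norm by a version of Graf's function \cite{graf,derez}.

\begin{lemma}\label{lem:graf}
Let $W$ be a finite set of vectors of norm at most $2$ that spans $\R^d$, and let $M\ge2$. There are a constant $A\ge2$ and continuous functions $N_R$, $R>0$, nondecreasing in $R$, with
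\[
\norm v^2\le N_R(v)\le\norm v^2+A^2R^2
\]
and the following property. Whenever $\norm{v^+-v}\le R$, there is $\xi\in\R^d$ such that:
\begin{enumerate}
\item[(i)] $N_R(v^+)\le N_R(v)+2\ip\xi{v^+-v}$ and $\norm{\xi-v}\le AR$;
\item[(ii)] each $w\in W$ has either $\ip w\xi=0$ or $|\ip w\xi|>M(\norm{\xi-v}+R)$;
\item[(iii)] each $w\in W$ with $\ip wv\le R$ has $\ip w\xi\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the finite family of subspaces spanned by subsets of $W$, including $\{0\}$. Let $\sigma>0$ be the least value of $\dist(w,E)$ over $E\in\mathcal E$ and $w\in W\setminus E$. Define $a_0=0$, $a_{k+1}=a_k+2M(a_k+2)/\sigma$, $A=a_d+2$, and
\[
N_R(v)=\max_{E\in\mathcal E}\big\{\dist(v,E)^2+a_{\dim E}^2R^2\big\}.
\]
The two bounds on $N_R$ and its monotonicity in $R$ are immediate.

Let $E$, of dimension $k$, attain the maximum at $v^+$, and let $\xi$ be the projection of $v^+$ onto $E^\perp$. The convex quadratic indexed by $E$ lies below $N_R$, agrees with it at $v^+$, and has gradient $2\xi$ there. This gives the first part of (i). Comparing $E$ with $\{0\}$ gives $\norm{v^+-\xi}\le a_kR$. Thus $\norm{\xi-v}+R\le(a_k+2)R$, which completes (i).

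If $w\in E$, then $\ip w\xi=0$. If $w\in W\setminus E$, comparing $E$ with $E+\R w$ gives
\[
\frac{\ip w\xi^2}{\dist(w,E)^2}=\dist(v^+,E)^2-\dist(v^+,E+\R w)^2\ge(a_{k+1}^2-a_k^2)R^2\ge(a_{k+1}-a_k)^2R^2.
\]
So $|\ip w\xi|\ge2M(a_k+2)R$, proving (ii). Finally, if $\ip wv\le R$, then $\ip w\xi\le R+2\norm{\xi-v}\le M(\norm{\xi-v}+R)$. By (ii), $\ip w\xi$ cannot be positive.
\end{proof}

We always take $W$ to contain
\[
W_0=\{z_i-z_j:\ i,j\le n\}\cup\{\pm e_j,\ \pm e_j\pm e_k:\ j,k\le d\}.
\]

\begin{lemma}\label{lem:soft}
In Lemma~\ref{lem:graf}, suppose that $W\supseteq W_0$, $R\ge1$ and $\theta^t-v\in\cC_0$. Then $\ip\xi{\bar z^t-z^*}\le3AnRe^{-R}$.
\end{lemma}

\begin{proof}
Write $\bar z^t-z^*=\sum_{i,j}\pi_j^*\pi_i^t(z_i-z_j)$. Fix $i,j$ with $\pi_j^*>0$, and put $\lambda=\ip{z_i-z_j}v$. If $\lambda\le R$, then $\ip\xi{z_i-z_j}\le0$ by (iii). If $\lambda>R$, then $\ip\xi{z_i-z_j}\le\lambda+2AR\le3A\lambda$ by (i). Moreover, since $\theta^t-v\in\cC_0$,
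\[
\pi_i^t\le\pi_i^t/\pi_j^t=e^{-\ip{z_i-z_j}{\theta^t}}\le e^{-\lambda}.
\]
As $\lambda e^{-\lambda}$ decreases on $[1,\infty)$, in both cases $\pi_i^t\ip\xi{z_i-z_j}\le3ARe^{-R}$. Sum over $i$ and average over $j$.
\end{proof}

We will sum this error in the following way. Suppose that $R\ge R_T$ and
\begin{equation}\label{eq:step}
N_R(v^{t+1})\le N_R(v^t)+6AnRe^{-R}\beta_t\qquad(t_0\le t<T).
\end{equation}
Since $nS_Te^{-R}\le1\le R$, we obtain $\norm{v^t}^2\le\norm{v^{t_0}}^2+(A^2+6A)R^2$, and so
\begin{equation}\label{eq:sum}
\norm{v^t}\le\norm{v^{t_0}}+(A+3)R\qquad(t_0\le t\le T).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:dev} for $q\in\{1,\infty\}$]
Take $W=W_0$, $M=2$, $R=R_T$ and $v^t=\theta^t-\gamma S_tu$. Then
\[
v^{t+1}-v^t=\beta_t\big[(\bar z^t-z^*)+c(s^*-s^t)\big]
\]
has norm at most $R$ by \eqref{eq:G}. Let $\xi$ be given by Lemma~\ref{lem:graf} for $(v^t,v^{t+1})$. We claim that $s^*-s^t$ is a nonnegative combination of vectors $w\in W_0$ with $\ip w{v^t}\le0$.

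For $q=\infty$, the numbers $s_j^t$ and $s_j^*$ are subgradients of $|\cdot|$ at $\theta_j^t$ and at $\gamma S_tu_j$. Hence $(s_j^*-s_j^t)v_j^t\le0$ for every $j$, which is the claim. For $q=1$, the vector $s^t$ is a convex combination of vertices $b\in\{\pm e_j\}$ that maximize $\ip b{\theta^t}$, and $s^*$ is a convex combination of vertices $b^*$ that maximize $\ip{b^*}u$. So $s^*-s^t$ is a convex combination of vectors $b^*-b\in W_0$, and
\[
\ip{b^*-b}{v^t}=\ip{b^*-b}{\theta^t}-\gamma S_t\ip{b^*-b}u\le0 .
\]

By the claim and (iii), $\ip\xi{s^*-s^t}\le0$. Now (i) and Lemma~\ref{lem:soft} give \eqref{eq:step} with $t_0=0$. Hence $\norm{\theta_\perp^T}\le\norm{v^T}\le(A+3)R_T$, and $A$ depends only on $W_0$.
\end{proof}

Now let $1<q<\infty$. For $\theta\ne0$ the attack is unique and is given by
\[
s(\theta)_j=\sign(\theta_j)|\theta_j|^{p-1}/\norm\theta_p^{p-1}.
\]
This map is continuous and invariant under positive scaling, and $s^*=s(u)$. Let $I$ be the support of $u$ and $J$ its complement, so that $s_J^*=0$. The map $s$ need not be differentiable at $u$. Its part $s(\cdot)_I$ is differentiable there, because $\norm\cdot_p$ is. The derivative is $v\mapsto Hv_I$, where $H$ is the matrix supported on $I\times I$ given by
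\[
H=\frac{p-1}{\norm u_p}\Big(\diag\big(|\hat u_j|^{p-2}\big)_{j\in I}-s^*s^{*\top}\Big),\qquad\hat u=u/\norm u_p .
\]
Thus for each $\varepsilon>0$ there is $\kappa>0$ such that, with $r=\ip\theta u$,
\begin{equation}\label{eq:taylor}
\norm{\theta_\perp}<\kappa r\quad\Longrightarrow\quad\big\|r\,(s(\theta)_I-s^*)-H(\theta_\perp)_I\big\|\le\varepsilon\norm{\theta_\perp}.
\end{equation}
By Cauchy--Schwarz, $\ip{s^*}v^2\le\sum_{j\in I}|\hat u_j|^{p-2}v_j^2$, with equality only if $v_I$ is a multiple of $u$. So there is $\mu>0$ with
\begin{equation}\label{eq:mu}
\ip{\xi_I}{H\xi_I}\ge\mu\norm{\xi_I}^2\qquad\text{for all }\xi\perp u .
\end{equation}

\begin{lemma}\label{lem:smooth}
Let $1<q<\infty$ and $c_0\in(0,\gamma_q]$. There are $\kappa,C>0$, depending only on $\mathcal S,q,c_0$, such that GDAT with any level $c\in[c_0/2,c_0]$ and any positive stepsizes satisfies
\[
\norm{\theta_\perp^T}\le C\Big(R_T+D_T+(c_0-c)\max_{t\le T}\norm{\theta^t}\Big),
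\]
where $D_T=\max\{\norm{\theta^t}:\ t<T,\ \norm{\theta_\perp^t}\ge\kappa\ip{\theta^t}u\}$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:graf} with $W=W_0\cup\{\pm u\}$ and $M=\max\{2,(\norm H+1)/\mu\}$. Then put $\varepsilon=1/(2(A+3))$ and take $\kappa$ from \eqref{eq:taylor}. Write $v^t=\theta_\perp^t$ and $r_t=\ip{\theta^t}u$. Let $t_0-1$ be the last index below $T$ with $\norm{v^t}\ge\kappa r_t$; the index $0$ has this property. Then $\norm{v^{t_0}}\le D_T+R_T$. Set
\[
V=\max_{t_0\le t\le T}\norm{v^t},\qquad Q=\frac{2\norm{s^*}}{c_0}(c_0-c)\max_{t\le T}\norm{\theta^t},\qquad R=R_T+Q+\varepsilon V.
\]

Fix $t_0\le t<T$, so that $\norm{v^t}<\kappa r_t$ and $r_t>0$. Since $\norm{v^{t+1}-v^t}\le G\beta_t\le R$, Lemma~\ref{lem:graf} provides $\xi$ for $(v^t,v^{t+1})$. Property (iii) for $w=\pm u$ gives $\xi\perp u$. Therefore $\ip\xi{v^{t+1}-v^t}=\beta_t\ip\xi{g^t-\gamma u}$, and
\[
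\ip\xi{g^t-\gamma u}=\ip\xi{\bar z^t-z^*}-c\sum_{j\in J}\xi_js_j^t+Y,\qquad
Y=\ip{\xi_I}{c(s^*-s_I^t)+(c_0-c)s^*}.
\]
Lemma~\ref{lem:soft} bounds the first term, because $\theta^t-v^t=r_tu\in\cC_0$. For $j\in J$, the number $s_j^t$ has the sign of $\theta_j^t=v_j^t$, so $\xi_js_j^t\ge0$ by (iii).

We claim that $Y\le0$. This is clear if $\xi_I=0$. Otherwise (ii), applied to some $e_j$ with $j\in I$, gives $\norm{\xi_I}>M(\norm{\xi-v^t}+R)$. Then \eqref{eq:taylor} and \eqref{eq:mu} yield
\[
\frac{r_t}cY\le-\ip{\xi_I}{Hv_I^t}+\norm{\xi_I}(\varepsilon V+Q)
\le\norm{\xi_I}\big(-\mu\norm{\xi_I}+\norm H\norm{\xi-v^t}+R\big)\le0 .
\]
Thus \eqref{eq:step} holds. By \eqref{eq:sum}, $V\le D_T+R_T+(A+3)(R_T+Q)+V/2$. Rearranging proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dev} for $1<q<\infty$]
Use Lemma~\ref{lem:smooth} with $c_0=c$. If $1\le t<T$ and $\norm{\theta_\perp^t}\ge\kappa\ip{\theta^t}u$, then Lemma~\ref{lem:basic} gives $\kappa^2\gamma^2S_t\le2\log n+G^2B_T$. So $\norm{\theta^t}\le GS_t\le CR_T$. Hence $D_T\le CR_T$.
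\end{proof}

\section{Proofs for Section~\ref{sec:norm}}

The following lemma describes the effect of the decaying stepsizes.

\begin{lemma}\label{lem:decay}
Let $a,b>0$ and $\tau\ge1$, and let $\Phi_{t_1},\dots,\Phi_T$ be real numbers with $\Phi_{t_1}\le b(T-t_1+\tau)^2$. Suppose that for each $t_1\le t<T$, with $k=T-t$,
\[
\Phi_{t+1}\le b(k+\tau)^2\qquad\text{or}\qquad\Phi_{t+1}\le\Phi_t-ak^2/\tau .
\]
Then $\Phi_T\le9bk_1^2$, where $k_1=\max\{1,18b/a\}\,\tau$.
\end{lemma}

\begin{proof}
We show by induction that $\Phi_t\le9b\max\{T-t,k_1\}^2$. This holds at $t_1$. Under the first alternative, use $k+\tau\le3\max\{k-1,\tau\}$. Under the second, if $k\le k_1$, then $\Phi_{t+1}\le\Phi_t\le9bk_1^2$. If $k>k_1$, then $\Phi_{t+1}\le9bk^2-18bk\le9b(k-1)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For both schedules, $S_T=T(T+1)/2$ and $R_T\le CT$. The bounds on the directional error follow from Lemma~\ref{lem:basic}, Theorem~\ref{thm:dev} and \eqref{eq:angle}.

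It remains to bound the margin gap when $\beta_t=T-t$. The gap is at most $2G$, so we may assume that $T$ exceeds any given constant. Put $t_1=\lceil T/2\rceil$. For $t_1\le t\le T$ we have $T^2/4\le S_t\le T^2$, and hence
\begin{equation}\label{eq:sizes}
\gamma T^2/4\le\ip{\theta^t}u\le\norm{\theta^t}\le GT^2,\qquad\norm{\theta_\perp^t}\le CT .
\end{equation}
By the definitions of $h_0$ and $h_1$,
\[
\gamma-m_c(\bth)=\gamma\big(1-\ip\bth u\big)+\frac{h_0(\theta)+ch_1(\theta)}{\norm\theta}.
\]
So it suffices to prove $h_0(\theta^T)+ch_1(\theta^T)\le C$. Below, $t_1\le t<T$ and $k=T-t=\beta_t$.

\medskip\noindent\emph{Step 1: the piecewise linear part.} Let $h=h_0+ch_1$ if $q\in\{1,\infty\}$, and $h=h_0$ otherwise. The polyhedral cone $\cC=\{h=0\}$ lies in $\cC_0$ and contains $u$. Hoffman's bound gives $h\ge2a\dist(\cdot,\cC)$ for some $a>0$. Let $\omega$ be the projection of $\theta^t$ onto $\cC$, and put $\Delta_t=\dist(\theta^t,\cC)$. We claim that
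\begin{equation}\label{eq:drift}
\ip{g^t-\gamma u}{\theta^t-\omega}\le\log n-a\Delta_t .
\end{equation}
If $q\in\{1,\infty\}$, then $\ip{s^*}\omega=\norm\omega_p\ge\ip{s^t}\omega$, so $\ip{s^*-s^t}{\theta^t-\omega}\le-h_1(\theta^t)$. If $1<q<\infty$, then $c\norm{s^t-s^*}\le a$ for large $T$, by \eqref{eq:sizes} and the continuity of $s(\cdot)$. In either case, \eqref{eq:ent2} now gives \eqref{eq:drift}.

Since $\omega+k\gamma u\in\cC$, \eqref{eq:drift} and \eqref{eq:G} give
\[
\Delta_{t+1}^2\le\Delta_t^2-2k(a\Delta_t-\log n)+G^2k^2 .
\]
If $2a\Delta_t\ge(1+G^2+2\log n)k$, the right side is at most $\Delta_t^2-k^2$. Otherwise $\Delta_{t+1}\le\Delta_t+Gk\le Ck$. Also $\Delta_{t_1}\le\norm{\theta_\perp^{t_1}}\le CT$. Lemma~\ref{lem:decay}, with $\Phi_t=\Delta_t^2$ and $\tau=1$, gives $\Delta_T\le C$. Since $h$ is Lipschitz, $h(\theta^T)\le C$. This finishes the proof for $q\in\{1,\infty\}$.

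\medskip\noindent\emph{Step 2: the nonzero coordinates of $u$.} Let $1<q<\infty$. We must still bound $h_1(\theta^T)$. Put $\tau=T^{2/q}$, so that $\tau^p=T^{2(p-1)}$. For $\theta=\theta^T$, concavity of $x\mapsto x^{1/p}$ gives
\[
h_1(\theta)\le h_1(\theta_I)+\frac{\norm{\theta_J}_p^p}{p\norm{\theta_I}_p^{p-1}}.
\]
On vectors supported in $I$, the function $h_1$ is smooth near $u$, and it vanishes at $u$ together with its gradient. By homogeneity, $h_1(\theta_I)\le C\norm{\theta_\perp}^2/\ip\theta u$. Using \eqref{eq:sizes},
\[
h_1(\theta^T)\le C+C\big(\norm{\theta_J^T}/\tau\big)^p .
\]
It remains to show that $\norm{\theta_J^T}\le C\tau$. This is trivial if $J=\emptyset$. If $q\le2$, it follows from \eqref{eq:sizes}, because $\tau\ge T$.

\medskip\noindent\emph{Step 3: the zero coordinates of $u$, for $2<q<\infty$.} Now $\tau/T\to0$. Let $\cC'=\{\omega\in\cC_0:\omega_J=0\}$, which contains $u$, and redefine $\Delta_t=\dist(\theta^t,\cC')$. Hoffman's bound gives $a\in(0,1]$ with
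\begin{equation}\label{eq:hoff2}
\max\{h_0(\theta^t),\norm{\theta_J^t}_\infty\}\ge a\Delta_t .
\end{equation}
Apply Lemma~\ref{lem:graf} with $W=W_0$ and $M=2$, and set
\[
\varrho_t=G(T-t+\tau),\qquad\Phi_t=\min_{\omega\in\cC'}N_{\varrho_t}(\theta^t-\omega).
\]
Then $\Delta_t^2\le\Phi_t\le\Delta_t^2+A^2\varrho_t^2$, and $\Phi_{t_1}\le CT^2$. We verify the alternatives of Lemma~\ref{lem:decay}.

If $a\Delta_t\le4A\varrho_t+4\log n$, then $\Delta_{t+1}\le\Delta_t+Gk\le C(k+\tau)$. So $\Phi_{t+1}\le C(k+\tau)^2$.

Suppose instead that $a\Delta_t>4A\varrho_t+4\log n$. In particular $\Delta_t\ge k+\tau$. Let $\omega$ attain $\Phi_t$, and put
\[
v=\theta^t-\omega,\qquad v^+=v+k(g^t-\gamma u)=\theta^{t+1}-(\omega+k\gamma u).
\]
Take $\xi$ from Lemma~\ref{lem:graf} with $R=\varrho_t$. Since $\omega+k\gamma u\in\cC'$ and $\varrho_{t+1}\le\varrho_t$,
\[
\Phi_{t+1}\le N_{\varrho_t}(v^+)\le\Phi_t+2k(X_1+X_2+X_3),
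\]
where
\[
X_1=\ip\xi{\bar z^t-z^*},\qquad X_2=-c\sum_{j\in J}\xi_js_j^t,\qquad X_3=c\ip{\xi_I}{s^*-s_I^t}.
\]
Lemma~\ref{lem:soft} and $\varrho_t\ge T^{2/q}$ give $X_1\le1/T$ for large $T$. Every term of $X_2$ is nonpositive by (iii), because $v_J=\theta_J^t$. By \eqref{eq:taylor} and \eqref{eq:sizes}, $\norm{s^*-s_I^t}\le C/T$. Also $\norm\xi\le\sqrt{\Phi_t}+A\varrho_t\le2\Delta_t$. Thus $X_3\le C\Delta_t/T$.

By \eqref{eq:hoff2}, at least one of two cases occurs. If $h_0(\theta^t)\ge a\Delta_t$, then \eqref{eq:ent2} and (i) give
\[
X_1\le\log n-h_0(\theta^t)+2A\varrho_t\le-a\Delta_t/2 .
\]
If $|\theta_j^t|\ge a\Delta_t$ for some $j\in J$, then $|\xi_j-\theta_j^t|\le A\varrho_t\le|\theta_j^t|/2$. Using \eqref{eq:sizes} and $\Delta_t\ge\tau$,
\[
X_2\le-\frac{c\,|\theta_j^t|^p}{2\norm{\theta^t}_p^{p-1}}\le-\frac1C\Big(\frac{\Delta_t}\tau\Big)^p\le-\frac{\Delta_t}{C\tau}.
\]
In both cases $X_1+X_2+X_3\le-a'\Delta_t/\tau+C\Delta_t/T$ for a constant $a'>0$. For large $T$ this is at most $-a'k/(2\tau)$. Hence $\Phi_{t+1}\le\Phi_t-a'k^2/\tau$.

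Lemma~\ref{lem:decay} now gives $\norm{\theta_J^T}^2\le\Delta_T^2\le\Phi_T\le C\tau^2$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $u=(e_1+e_2)/\sqrt2$ and $u'=(e_1-e_2)/\sqrt2$. For $q=\infty$, use the orthonormal basis $(u,e_3,u')$ and put $a=c$, $b=\sqrt2c$. For $q=1$, use the basis $(u,u',e_3)$ and put $a=b=c/\sqrt2$. Write $\theta=(r,v,w)$ in this basis. In both cases,
\[
c\norm\theta_p=br+a|v|\qquad\text{on the open cone }|w|<r/\sqrt2 .
\]
When $\theta^t$ lies in this cone, $cs^t=(b,a\sigma_t,0)$. Here $\sigma_t=\sign(v_t)$ if $v_t\ne0$, and $\sigma_t\in\{-1,0,1\}$ if $v_t=0$.

Take the three samples
\[
z_0=(b+2a,\ a/2,\ 0),\qquad z_\pm=z_0+(0,\ \pm a,\ a).
\]
Their norms are at most $4a\le1$. We have $2au=z_0-(b,a/2,0)\in K_c$ and $m_c(u)=2a>0$. Hence $c<\gamma_q$ and $u_{2,q}=u$.

The first direction is $g^0=(b+2a,\,a/2,\,2a/3)$. By induction, for $t\ge1$ we have $0<w_t\le r_t/2$ and
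\[
g^t=a\big(2,\ \tfrac12-\sigma_t+\pi_+^t-\pi_-^t,\ \pi_+^t+\pi_-^t\big),\qquad \pi_\pm^t/\pi_0^t=e^{-a(w_t\pm v_t)}.
\]
The difference $\pi_+^t-\pi_-^t$ has the sign opposite to $v_t$, and vanishes when $v_t=0$. So for all $t\ge0$,
\begin{equation}\label{eq:kick}
\tfrac12a\beta_t\le|v_{t+1}-v_t|\le\tfrac52a\beta_t,\qquad\norm{g^t}\le4a .
\end{equation}

We claim that $\Psi_t=\max\{w_t,(5w_t+|v_t|)/6\}$ is nondecreasing. If $|v_t|\le w_t$, then $\Psi_t=w_t\le w_{t+1}\le\Psi_{t+1}$. If $|v_t|>w_t$, then one of $\pi_\pm^t$ exceeds $\pi_0^t$, so $w_{t+1}-w_t\ge a\beta_t/2$. By \eqref{eq:kick}, $5w_{t+1}+|v_{t+1}|\ge5w_t+|v_t|=6\Psi_t$. This proves the claim.

Consequently $|v_t|\le6\Psi_T$ for all $t\le T$. By \eqref{eq:kick}, $\beta_t\le24\Psi_T/a$ for all $t<T$. Therefore
\[
\norm{\theta^T}\le4aS_T\le96\,T\,\Psi_T\le96\,T\norm{\theta_\perp^T},
\]
and \eqref{eq:angle} completes the proof.
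\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
Write $\theta^t=r_tu+v^t$ with $v^t\perp u$ and $r_t\ge0$. The definition of $\alpha$ gives $m_c(\theta^t)\le\gamma r_t-\alpha\norm{v^t}$. By \eqref{eq:ent1} and $\ip{g^t}u\ge\gamma$, we get $\ip{g^t}{v^t}\le\log n-\alpha\norm{v^t}$. Since $\log n\le G^2\beta_t$,
\[
\norm{v^{t+1}}^2\le\norm{v^t}^2-2\alpha\beta_t\norm{v^t}+3G^2\beta_t^2 .
\]
Put $\Lambda=2G^2/\alpha\ge2G$. We show by induction that $\norm{v^t}\le\Lambda\beta_t$ for $t\le T$, where $\beta_T$ is given by the same formula as the other $\beta_t$. The right side above is convex in $\norm{v^t}$. At the endpoints of $[0,\Lambda\beta_t]$ it equals $3G^2\beta_t^2$ and $(\Lambda^2-G^2)\beta_t^2$. Both values are at most $(\Lambda^2-G^2)\beta_t^2=\Lambda^2\beta_{t+1}^2$, which completes the induction. Finally, $r_T\ge\gamma\beta_0=\gamma\rho^{-T}\beta_T$. Apply \eqref{eq:angle}.
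\end{proof}

\section{Proofs for Section~\ref{sec:const}}\label{app:const}

\begin{proof}[Proof of Lemma~\ref{lem:risk}]
We use the suffix averaging argument of Shamir and Zhang \cite{sz} inside an induction. Put $L_l=\aL(\theta^l)$, so that $L_0=1$. Let $1\le t\le T$ and suppose that $L_l\le2$ for $l<t$. Since $\log\aL$ is $G$-Lipschitz, $L_t\le2e^{2\eta G^2}\le3$. So for $l\le t$ the subgradient $-L_lg^l$ of the convex function $\aL$ has norm at most $3G$. For $j\le l\le t$, running one extra step if $t=T$, we get
\[
\norm{\theta^{l+1}-\theta^j}^2\le\norm{\theta^l-\theta^j}^2-2\eta(L_l-L_j)+9\eta^2G^2 .
\]
Let $\bar L_j$ be the mean of $L_j,\dots,L_t$, and put $\zeta=9\eta G^2/2$. Summing over $l$ gives $\bar L_j\le L_j+\zeta$. Hence, for $j<t$,
\[
\bar L_{j+1}=\bar L_j+\frac{\bar L_j-L_j}{t-j}\le\bar L_j+\frac\zeta{t-j}.
\]
It follows that $L_t=\bar L_t\le1+\zeta(2+\log T)\le2$.

For the norm, put $\lambda_i=\ip{z_i}{\theta^t}-c\norm{\theta^t}_p$. Then $\beta_t\ip{g^t}{\theta^t}=\frac\eta n\sum_i\lambda_ie^{-\lambda_i}\le\eta/e$. So
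\[
\norm{\theta^{t+1}}^2\le\norm{\theta^t}^2+2\eta/e+4\eta^2G^2\le\norm{\theta^t}^2+2\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Here the constants depend only on $\mathcal S$ and $q$. Put $u=\overline u_q$ and $\epsilon=(\eta T)^{-1/2}=\gamma_q-c$. By the hypothesis on $\eta T$, we may assume that $\epsilon$ is smaller than any given constant. In particular $c\ge\gamma_q/2$ and $T\ge2$. Note that $m_c=m_{\gamma_q}+\epsilon\norm\cdot_p$. The function $m_{\gamma_q}$ is nonpositive and vanishes exactly on the cone $\mathcal U$ generated by $U$. Lemma~\ref{lem:risk} gives $R_T\le C\log T$ and, for $t\le T$,
\begin{equation}\label{eq:eps}
\epsilon\norm{\theta^t}\le\sqrt2,\qquad\epsilon\norm{\theta^t}_p\le\sqrt{2d}.
\end{equation}

\emph{Growth of the norm.} By \eqref{eq:eps}, $\aL(\theta^t)\ge e^{-m_c(\theta^t)}/n\ge e^{-\sqrt{2d}}/n$. Also $\ip{g^t}u\ge m_c(u)=\epsilon\norm u_p$. Therefore
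\begin{equation}\label{eq:growth}
\ip{\theta^T}u\ge\epsilon\eta T/C=\sqrt{\eta T}/C .
\end{equation}
The bound on the clean risk follows from $\mathcal L(\theta)=\aL(\theta)e^{-c\norm\theta_p}$. By \eqref{eq:angle} and \eqref{eq:growth}, it remains to show that $\norm{\theta_\perp^T}\le C\log T$.

\emph{The case $1<q<\infty$.} Apply Lemma~\ref{lem:smooth} with $c_0=\gamma_q$. Here $\mathcal U$ is the ray through $u$. By compactness and homogeneity, there is $a>0$ such that $m_{\gamma_q}(\theta)\le-a\norm\theta$ whenever $\norm{\theta_\perp}\ge\kappa\ip\theta u$. On the other hand, $\aL(\theta^t)\le2$ and \eqref{eq:eps} give $m_{\gamma_q}(\theta^t)\ge-\log(2n)-\sqrt{2d}$. Hence $D_T\le C$. The last term in Lemma~\ref{lem:smooth} is at most $\sqrt2$ by \eqref{eq:eps}, and the claim follows.

\emph{The case $q\in\{1,\infty\}$.} The constant in Theorem~\ref{thm:dev} does not depend on $c$. So it suffices to show that $u_{2,q}=\overline u_q$ for small $\epsilon$. This is an instance of exact regularization of linear programs \cite{mm}, and we include the argument. By Hoffman's bound, $m_{\gamma_q}\le-a\dist(\cdot,\mathcal U)$ for some $a>0$. Let $\epsilon<a/\sqrt d$. If $\norm\theta\le1$ and $\theta\notin\mathcal U$, its projection $\omega$ onto $\mathcal U$ has $\norm\omega\le1$ and
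\[
m_c(\theta)\le\epsilon\norm\omega_p+(\epsilon\sqrt d-a)\norm{\theta-\omega}<m_c(\omega).
\]
Thus $u_{2,q}\in\mathcal U$. On $\mathcal U$ we have $m_c=\epsilon\norm\cdot_p$, so $u_{2,q}$ maximizes $\norm\theta_p/\norm\theta$ over $\mathcal U\setminus\{0\}$. Every element of $U$ has unit $\ell_p$-norm, so this direction is $\overline u_q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:constlower}]
Since $\min_i\ip{z_i}\theta\le\theta_1/10$, with equality at $e_1$, we have $\gamma_q=1/10$ and $\overline u_q=e_1$. Write $\theta^t=(r_t,v_t)$. Then
\[
g^t=\Big(\frac1{10}-cs_1^t,\ \ \frac{4/5}{1+e^{4v_t/5}}-cs_2^t\Big),\qquad|s_1^t|,|s_2^t|\le1 .
\]
The first coordinate is positive. So $r_t>0$ for $t\ge1$, and hence $s_1^t\ge0$ and $g_1^t\le1/10$ for all $t$.

If $v_t\le5/4$, then $g_2^t\ge1/5-1/10\ge g_1^t$. If $v_t>5/4$, then $v_{t+1}\ge1$, because $g_2^t\ge-1/10$ and $\beta_t\le2\eta\le1$ by Lemma~\ref{lem:risk}. By induction, $v_T\ge\min\{r_T,1\}$. Since $\norm{\theta^T}^2\le2\eta T$, we get
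\[
\frac{v_T^2}{\norm{\theta^T}^2}\ge\frac12\min\Big\{1,\frac1{\eta T}\Big\}.
\]
Apply \eqref{eq:angle}.
\end{proof}

\end{document}
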